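# Asymptotic Bayes Risk of the Horseshoe Rule after Finitely Many Gibbs Sweeps

Claude

*Autonomous unpublished manuscript*

**Abstract.** One-group priors are recommended for multiple testing on the grounds that they match the Bayes oracle of the two-groups model at a lower computational cost. We find the Bayes risk of the full Bayes horseshoe rule when it is computed from $T$ sweeps of the Gibbs sampler that updates the means, the global parameter and the local parameters in turn, from fixed starting values. We assume a known noise variance, signals on the verge of detectability, and a proportion $p=m^{-\beta+o(1)}$ of signals among the $m$ tests, with $0<\beta<1$. If $T\to\infty$ at most polynomially in $m$, the risk is asymptotic to the oracle risk plus $c\,m/(T\log T)$, where $c$ is explicit and depends only on the burn-in fraction. The computed rule therefore attains the oracle if and only if $Tp\log(1/p)\to\infty$. Up to logarithmic factors, the false discoveries persist for every rule of choosing the global parameter at that step of the sweep, and for the other common priors with polynomial tails. A two-groups Gibbs sampler, which is not told $p$ either, attains the oracle as soon as $T/(\log m)^{3/2}\to\infty$.

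**Keywords:** Multiple Testing, Horseshoe Prior, Bayes Oracle, Gibbs Sampler, Run Length.

## 1 Introduction

A standard model for a large screening experiment has independent observations $Y_i\sim\mathcal N(\theta_i,1)$, $i=1,\dots,m$. Each mean is zero with probability $1-p$ and is otherwise drawn from $\mathcal N(0,\psi^2)$, so that

$$Y_i\sim(1-p)\,\mathcal N(0,1)+p\,\mathcal N(0,1+\psi^2).\tag{1}$$

The hypotheses are $H_{0i}:\theta_i=0$, and the risk of a procedure is its expected number of wrong decisions. The best rule for known $p$ and $\psi$ is called the Bayes oracle. Following Bogdan et al. (2011), a procedure is asymptotically Bayes optimal under sparsity (ABOS) if the ratio of its risk to the oracle risk $R_{opt}$ tends to one.

Carvalho et al. (2010) proposed to fit a continuous one-group prior, the horseshoe, and to reject $H_{0i}$ when the posterior shrinkage weight exceeds $1/2$. Datta and Ghosh (2013) showed that the risk of this rule is $O(R_{opt})$ when the global parameter $\tau$ is of order $p$. They motivated the one-group model by its lower computational cost. For unknown $p$ they gave $\tau$ a half-Cauchy prior, ran a Gibbs sampler, and found numerically that the output was close to the oracle.

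The statistical side of this programme has since been developed. Ghosh et al. (2016) treated a large class of priors. Ghosh and Chakrabarti (2017) obtained the exact oracle constant with a tuned or plug-in $\tau$. Paul and Chakrabarti (2022) studied full Bayes rules whose prior on $\tau$ is confined to a suitable small interval, and Banerjee et al. (2026) gave frequentist guarantees for other tests based on the horseshoe. These results all concern exact posterior quantities.

On the computational side, Gibbs samplers are known to slow down when a variance component is near zero (van Dyk and Meng 2001), and Scott (2010) documented this for the horseshoe by simulation. Geometric ergodicity for a fixed data set was proved by Johndrow et al. (2020) and Bhattacharya et al. (2022). Ascolani and Zanella (2024) obtained bounded mixing times for a broad class of hierarchical models, under assumptions that do not cover the horseshoe with $p\to0$. We know of no result that gives the risk of the decisions returned by a finite run.

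We determine that risk. Let $R_T$ be the risk of the full Bayes rule computed from $T$ sweeps of the sampler in Section 2. Under Assumption 3.1 below, if $T\to\infty$ at most polynomially in $m$, then

$$R_T\sim R_{opt}+c_b\,\frac{m}{T\log T}.\tag{2}$$

The constant depends only on the fraction $b$ of the run that is discarded, with $c_0\approx2.51$ and $c_{1/2}\approx1.36$. Thus the computed rule, with an untruncated half-Cauchy prior on $\tau$, does attain the oracle, but only after $m^{\beta+o(1)}$ sweeps. In Section 4 we show that a two-groups sampler needs little more than $(\log m)^{3/2}$ sweeps. For these two samplers, the usual comparison of computational costs is reversed.

The reason is that the null observations pull $\tau$ down with a force that vanishes with $\tau$. We prove that $\tau_t\sim\pi^{3/2}\sqrt{\log t}/t$ for $1\ll t\ll1/p$. During this period the multiplicity correction is set by the number of sweeps and not by the sparsity of the data.

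Our tools include monotone coupling (Propp and Wilson 1996), stationary flows across a cut (Lawler and Sokal 1988) and the free energy of Neal and Hinton (1998). Estimates of the kind in Lemma 3.1, including the asymptotics of the expected null score, are due to van der Pas et al. (2017).

## 2 Horseshoe prior and its Gibbs sampler

The full Bayes horseshoe model is

$$\theta_i\mid\lambda_i,\tau\sim\mathcal N(0,\lambda_i^2\tau^2),\qquad\lambda_i\sim C^+(0,1),\qquad\tau\sim C^+(0,1).$$

Put $v_i=\lambda_i^2\tau^2$ and $w_i=v_i/(1+v_i)$, so that $w_i=1-\kappa_i$ in the usual notation. The letters $v$ and $w$ will always be related in this way. We start from fixed positive values $\tau_0$ and $\lambda_{i,0}=\lambda_0$ that do not depend on $m$, for example $\tau_0=\lambda_0=1$. The common initial weight is $w_0$. Sweep $t+1$ draws from the three full conditionals:

1. Draw $\theta_i\sim\mathcal N(w_{i,t}Y_i,\,w_{i,t})$ for each $i$.
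2. Draw $\tau_{t+1}$ from the density proportional to $\tau^{-m}(1+\tau^2)^{-1}\exp\{-\sum_i\theta_i^2/(2\lambda_{i,t}^2\tau^2)\}$.
3. Draw each $v_{i,t+1}=\lambda_{i,t+1}^2\tau_{t+1}^2$ from the density proportional to $v^{-1}(\tau_{t+1}^2+v)^{-1}e^{-\theta_i^2/(2v)}$.

Fix $b\in[0,1)$ and let $B=\lfloor bT\rfloor$. The computed horseshoe rule is

$$\text{reject }H_{0i}\text{ if }\quad\bar w_i=\frac1{T-B}\sum_{t=B+1}^Tw_{i,t}>\frac12.\tag{3}$$

Given $\tau$ and $Y_i=y$, the posterior law $\mu_{\tau,y}$ of $w_i$ has density proportional to

$$h_{\tau,y}(w)=\frac{w^{-1/2}e^{wy^2/2}}{\tau^2(1-w)+w},\qquad0<w<1.\tag{4}$$

All theorems of Section 3 also hold for the *blocked sampler*, in which Step 3 draws $w_{i,t+1}$ directly from $\mu_{\tau_{t+1},Y_i}$.

### 2.1 Priors with polynomial tails

We say that a density $g$ for $\lambda_i^2$ belongs to $\mathcal P_a$, where $a>0$, if $u^{a+1}g(u)$ is nondecreasing. The horseshoe and the horseshoe+ (Bhadra et al. 2017) belong to $\mathcal P_{1/2}$. The Student $t$, half-$t$, three parameter beta (Armagan et al. 2011) and generalized double Pareto (Armagan et al. 2013) priors each belong to some $\mathcal P_a$.

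### 2.2 A two-groups sampler

For comparison, give $\theta_i$ mass $1-\omega$ at zero and spread the remaining mass over a fixed slab. We assume that the slab gives $Y_i$ a density $\gamma(y)\asymp(1+y^2)^{-1}$, as the Cauchy and quasi-Cauchy slabs do (Johnstone and Silverman 2004). Let $\omega$ be uniform on $(0,1)$, let $\phi$ be the standard normal density, and put

$$\iota_\omega(y)=\frac{\omega\gamma(y)}{\omega\gamma(y)+(1-\omega)\phi(y)}.$$

The sampler starts from a fixed $\omega_0\in(0,1)$. A sweep draws $\nu_i\sim\text{Bernoulli}(\iota_{\omega_t}(Y_i))$ and then $\omega_{t+1}\sim\text{Beta}(1+\sum\nu_i,\,1+m-\sum\nu_i)$. The test is (3) with $\iota_{\omega_t}(Y_i)$ in place of $w_{i,t}$. Both samplers make $O(m)$ univariate draws per sweep, and neither uses $p$ or $\psi$.

## 3 Theoretical Results

Section 3.1 gives the asymptotic framework, and Section 3.2 collects technical facts. In Section 3.3 we find the path of $\tau_t$. Sections 3.4 and 3.5 give the two error probabilities, and Section 3.6 proves (2).

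### 3.1 Bayes oracle

**Assumption 3.1.** *The data follow (1), and as $m\to\infty$,*

$$\frac{\log(1/p)}{\log m}\to\beta\in(0,1),\qquad\frac{2\log(1/p)}{\psi^2}\to C\in(0,\infty).$$

This is the framework of Bogdan et al. (2011) with polynomial sparsity, and it is in force throughout Section 3. A rule with error probabilities $t_1$ and $t_2$ has risk $m\{(1-p)t_1+pt_2\}$. Bogdan et al. showed that

$$R_{opt}\sim mp\,\{2\Phi(\sqrt C)-1\}.\tag{5}$$

We write $q=2p\{1-\Phi(\sqrt C)\}$, the asymptotic proportion of hypotheses that the oracle rejects.

We fix $k>0$, consider times up to $m^k$, and put $\delta=(1-\beta)/3$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(m^{-A})$ for every $A$. Probabilities refer jointly to the data and the sampler. The symbols $\lesssim$ and $\asymp$ hide constant factors, and $c$ denotes a positive constant that may change from line to line.

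### 3.2 Technical facts

Let $K=(2/\pi^3)^{1/2}$ and define

$$r_\tau(y)=\frac{K\tau}{(1+y^2)\phi(y)},\qquad D(w,y)=w(1-w)y^2-w.$$

The function $r_\tau$ is of order $\tau$ on $[0,1]$ and increases on $[1,\infty)$. For small $\tau$, let $\zeta(\tau)>1$ solve $r_\tau(\zeta)=1$. Then $\zeta^2\sim2\log(1/\tau)$, and $r_\tau(\zeta+u)\asymp e^{\zeta u}$ for $|u|\le1$. The function $D$ vanishes at $w=0$ and is Lipschitz in $w$ with constant $1+y^2$. Let $W(\tau,y)$ and $S(\tau,y)$ be the means of $w$ and $D(w,y)$ under $\mu_{\tau,y}$.

**Lemma 3.1.** *Write $r=r_\tau(y)$ and $\zeta=\zeta(\tau)$.*

*(a) We always have $|S|\le1$. As $\tau\to0$, uniformly in $y$, we have $W=r/(1+r)+o(1)$ and $W+|S|\lesssim\min(r,1)$. Also $S\to1$ uniformly on $|y|\ge\zeta+1$.*

*(b) We have $0\le\partial W/\partial\log\tau\le2W$. For small $\tau$, this derivative is also $\lesssim\min(r,1/r)+\tau^2y^2$.*

*(c) The integral $\int S(\tau,y)\phi(y)\,dy$ is negative for every $\tau>0$, and is asymptotic to $-2K\tau/\zeta$ as $\tau\to0$.*

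*Proof.* The marginal density of $y$ under the horseshoe model is $M\phi$, where $M(\tau,y)=(\tau/\pi)\int_0^1h_{\tau,y}$. Put $\rho=\tau^2/(\tau^2+v)$. Differentiating first with $\lambda$ and then with $v$ as the latent variable gives

$$S=\partial\log M/\partial\log\tau=\mu_{\tau,y}(1-2\rho).\tag{6}$$

For $\tau\le1$, the denominator in (4) lies between $\max(\tau^2,w)$ and $\min(1,\tau^2+w)$. Also $M(\tau,0)=E(1+v)^{-1/2}=1-O(\tau)$, with the expectation taken under the prior. Splitting at $w=1/2$ shows that each of

$$\int_0^1\frac{e^{wy^2/2}-1}{w^{3/2}}\,dw,\qquad\int_0^1\frac{\{1+(1-w)y^2\}e^{wy^2/2}}{w^{1/2}}\,dw\tag{7}$$

is $\lesssim e^{y^2/2}/(1+y^2)\asymp r/\tau$. As $|y|\to\infty$, both $\int(h_{\tau,y}-h_{\tau,0})$ and $\int wh_{\tau,y}$ are dominated by a neighbourhood of $w=1$. They are asymptotic to $2e^{y^2/2}/y^2$, uniformly in $\tau\le1$.

Hence $|M-1|\lesssim r$, and $M\sim1+r$ uniformly in $y$ as $\tau\to0$. The estimates for $W$ and $|S|$ follow. On $|y|\ge\zeta+1$ we have $W\to1$, so (6) gives $S\to1$.

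For (b), the derivative equals $-2\operatorname{Cov}(w,\rho)$, which lies in $[0,2W\mu_{\tau,y}(\rho)]$. Splitting at $w=y^{-2}$ gives $\mu_{\tau,y}(\rho)\le2/M+\tau^2y^2$.

For (c), (6) gives $\int SM\phi=0$, because $\rho$ has prior mean $1/2$. Both $S$ and $M$ increase strictly with $|y|$, so they have positive covariance under $\phi$. Since $\int M\phi=1$, this gives $\int S\phi<0$.

Finally, write $\int S\phi=-\int S(M-1)\phi$. The last integrand is $O(\tau\min(r,1)/(1+y^2))$, so the range $|y|\le\zeta+1$ contributes $o(\tau/\zeta)$. On the remaining range the integrand is uniformly asymptotic to $K\tau/y^2$. □

Let $P=P_{\tau,y}$ be the kernel on $w\in(0,1]$ formed by Steps 1 and 3 with $\tau$ held fixed. It is reversible with respect to $\mu_{\tau,y}$.

**Lemma 3.2.** *The sampler can be realized as*

$$w_{i,t}=F(w_{i,t-1},\tau_t,|Y_i|,U_{i,t}),$$

*where the $U_{i,t}$ are independent pairs of uniform variables, and $F$ is continuous and nondecreasing in its first three arguments. For $\tau\le1$ and all $y,\ell,w,u$,*

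$$P^\ell(w,(0,u))\le2\sqrt{u/\min(w,\tau^2)}.\tag{8}$$

*Proof.* In Step 1, $x=|\theta|$ has density proportional to $\cosh(xy)e^{-x^2/(2w)}$. This has monotone likelihood ratio in $w$ and in $|y|$. The density in Step 3 has monotone likelihood ratio in $x$ and in $\tau$, and (4) has it in $|y|$ and in $\tau$. Quantile transforms give $F$.

The chain started at $w$ dominates the chain with $y=0$ started from $\mu_{\tau,0}$ conditioned on $I=(0,\min(w,\tau^2)]$. By stationarity, the law of the latter chain is always at most $\mu_{\tau,0}/\mu_{\tau,0}(I)$. Now use (4). □

All comparison chains below use the same $U_{i,t}$ as the sampler. The comparisons hold path by path, so the dependence of $\tau_t$ on the other variables causes no difficulty. Setting $\tau=0$ in Step 3 shows that the new $v$ dominates $\theta^2/(2\mathcal E)$, with $\mathcal E$ standard exponential.

We need a relaxation time of order at most $1/\tau$, with no logarithmic loss, because $\tau_t$ itself moves on the time scale $\zeta/\tau$.

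**Lemma 3.3.** *For small $\tau$ there is*

$$N\asymp\log^2(1/\tau)+\min\{1,r_\tau(y)\}/\tau$$

*such that, for all $y$, $\ell$, $w\ge\tau^{30}$ and nondecreasing $f:(0,1]\to[0,1]$,*

$$|P^\ell f(w)-\mu_{\tau,y}(f)|\lesssim2^{-\ell/N}+\tau^4.$$

*Proof.* The claim is trivial for the blocked sampler. Otherwise, write $\mu=\mu_{\tau,y}$, $f_\ell=P^\ell f$ and $Q(dw,dw')=\mu(dw)P(w,dw')$. Every $f_\ell$ is nondecreasing.

*Step 1: one cut.* For $u<u'$, the symmetry of $Q$ gives

$$\int_{w>u}(f_\ell-f_{\ell+1})\,d\mu=\iint_{w>u\ge w'}\{f_\ell(w)-f_\ell(w')\}\,dQ\ge\{f_\ell(u')-f_\ell(u)\}\,Q(w\le u,\,w'\ge u').$$

Sum over $\ell$ and use $\int_{w>u}f_\ell\,d\mu\ge\mu(w>u)\mu(f)$. This yields

$$\sum_{\ell\ge0}\{f_\ell(u')-f_\ell(u)\}\le\frac{\mu(w>u)\,\mu(w\le u)}{\mu((u/2,u])\;P(u/2,[u',1])}.\tag{9}$$

*Step 2: halving the oscillation.* Put $u_*=1-c/(1+|y|)$. Take $c<1/2$ so small that $\mathcal N(y,1)$ and $\mathcal N(u_*y,u_*)$ are within $1/4$ in total variation. Then $f_\ell(1)-f_\ell(u_*)\le1/4$ for $\ell\ge1$.

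We apply (9) to the pair $(1/2,u_*)$ and to the dyadic pairs $(u,2u)$ with $u\le1/4$. In each case $P(u/2,[u',1])\gtrsim1$, since the new $v$ dominates $\theta^2/(2\mathcal E)$.

The ratio $\mu(w\le u)/\mu((u/2,u])$ is largest at $y=0$, where it is $\lesssim1+\sqrt u/\tau$. For $u>\tau^2$, (4) and (7) also give

$$\mu(w>u)/\mu((u/2,u])\lesssim1+\sqrt u\,r_\tau(y)/\tau.$$

So the right side of (9) is $\lesssim1+\sqrt u\min\{1,r_\tau(y)\}/\tau$.

Let $J_*=\lceil6\log(1/\tau)\rceil$ and $\underline w=\tau^{38+8J_*}$. Adding the bounds for the $O(\log^2(1/\tau))$ levels down to $\underline w$ gives

$$\sum_\ell\{f_\ell(u_*)-f_\ell(\underline w)\}\le N/4$$

for an integer $N$ of the stated order. Hence some $\ell\in[1,N]$ satisfies $f_\ell(1)-f_\ell(\underline w)\le1/2$.

*Step 3: iteration.* Given $\ell$, put $J=\min(\lfloor\ell/N\rfloor,J_*)$ and $\underline w_j=\tau^{30+8(J+1-j)}$. We claim that for each $j\le J$ there is $n_j\le jN$ such that $f_{n_j}$ oscillates by at most $2^{-j}+4\tau^4$ on $[\underline w_j,1]$.

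This is clear for $j=0$. To pass to $j+1$, apply Step 2, after rescaling, to $\max\{f_{n_j},f_{n_j}(\underline w_j)\}$. By (8), this truncation changes expectations from starting points in $[\underline w_{j+1},1]$ by at most $2\tau^4$. This proves the claim.

Both $P^{\ell-n_J}(w,\cdot)$ and $\mu$ give mass at most $2\tau^4$ to $(0,\underline w_J)$. Integrating $f_{n_J}$ against these two measures finishes the proof. □

The global parameter is driven by $d_t=m^{-1}\sum_iD(w_{i,t},Y_i)$. Define $\xi_t$ by

$$\log(\tau_{t+1}/\tau_t)=\tfrac12\log(1+d_t)+\xi_t.\tag{10}$$

**Lemma 3.4.** *For each $c>0$, w.o.p., for all $s<t\le m^k$,*

$$\Big|\sum_{j=s}^{t-1}\xi_j\,\mathrm I\{1+d_j\ge c\}\Big|\le m^{-\delta}\{1+q(t-s)\}.$$

*Proof.* Step 2 can be written as $\tau_{t+1}^2/\tau_t^2=X_t/\chi_t$, where $X_t=\sum_i\theta_i^2/v_{i,t}$. The conditional density of $\chi_t$ is proportional to $x^{(m-1)/2}e^{-x/2}/(x+\tau_t^2X_t)$. By likelihood ratio ordering, we can place $\chi_t$ between an i.i.d. $\chi^2_{m-1}$ sequence and an i.i.d. $\chi^2_{m+1}$ sequence.

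Given the data and the past, $X_t$ is a sum of squares of independent normal variables with variances at most one. Its mean is $m(1+d_t)$. When $1+d_t\ge c$, the relative error $e_t=X_t/\{m(1+d_t)\}-1$ therefore has conditional cumulant generating function $O(x^2/m)$ for $|x|\le cm/4$.

By Chernoff's bound and a union bound, w.o.p. every sum of such errors over $n$ consecutive times is at most $\sqrt{n/m}\log m$ in absolute value. The case $n=1$ gives $|\log(1+e_t)-e_t|\le(\log m)^2/m$. The same argument applies to the two chi-square sequences. The sum in the lemma is thus $\lesssim(\log m)^2(\sqrt{n/m}+n/m)$ with $n=t-s$. This suffices, because $mq=m^{1-\beta+o(1)}$. □

### 3.3 The path of the global parameter

For large $t$ and $m$, define

$$\alpha_t=\frac{q/2}{1-e^{-qt/2}},\qquad\sigma_t=\pi^{3/2}\alpha_t\sqrt{\log(1/\alpha_t)}.$$

**Theorem 3.1.** *Under Assumption 3.1, for every $\varepsilon>0$ there is $n_\varepsilon$, not depending on $m$, such that w.o.p.*

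$$|\tau_t/\sigma_t-1|\le\varepsilon\qquad\text{for all }n_\varepsilon\le t\le m^k.$$

We record some elementary properties. The sequence $\alpha_t$ decreases, $t\alpha_t$ increases, and

$$\max(1/t,\,q/2)\le\alpha_t\le1/t+q/2.$$

Also $(\log\alpha_t)'=q/2-\alpha_t$. As $\min(t,m)\to\infty$, with $\zeta=\zeta(\sigma_t)$,

$$\alpha_t\sim K\sigma_t/\zeta\sim\zeta\phi(\zeta),\qquad\log(\sigma_{t+1}/\sigma_t)=q/2-\alpha_t+o(\alpha_t).\tag{11}$$

The proof of the theorem rests on two lemmas. The first shows that $\tau_t$ becomes small, and the second evaluates $d_t$ from then on.

**Lemma 3.5.** *For all $n$ and $\eta>0$ there are $s_0$ and $\tau_*\in(0,\eta)$, not depending on $m$, such that w.o.p.*

$$\tau_s\ge\tau_*/2\ \text{ for }s\le s_0+n,\qquad\tau_s\le2\tau_*\ \text{ for }s_0\le s\le s_0+n.$$

*Proof.* Consider a single coordinate with $Y\sim\mathcal N(0,1)$, started from $(\tau_0,w_0)$ and driven by the deterministic sequence

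$$\tilde\tau_{t+1}^2=\tilde\tau_t^2(1+\tilde d_t),\qquad\tilde d_t=E\,D(\tilde w_t,Y)>-1.$$

Let $\mathcal H$ be the Kullback–Leibler divergence of the law of $(Y,\theta,\lambda)$, just after Step 1, from its law under the horseshoe model with the current $\tilde\tau$. It is finite from the second sweep on, because the horseshoe density is $\gtrsim(1+\theta^2)^{-1}$.

Conditional draws cannot increase $\mathcal H$. As a function of $\tau$, it equals a constant plus $\log\tau+E(\theta^2/\lambda^2)/(2\tau^2)$. The update of $\tilde\tau$ therefore lowers it by $\{\tilde d_t-\log(1+\tilde d_t)\}/2$. Since $\mathcal H\ge0$, we obtain $\tilde d_t\to0$. Moreover, $\mathcal H$ is at least the divergence between the two laws of $Y$, which tends to infinity with $\tau$. So $\tilde\tau_t$ is bounded.

Suppose that $\inf_t\tilde\tau_t>0$, and take a subsequence along which $\tilde\tau_t\to\sigma>0$. For fixed $\ell$ and $\eta'$, the last $\ell$ values of $\tilde\tau$ eventually lie in $[\sigma e^{-\eta'},\sigma e^{\eta'}]$. By (8), $\tilde w_{t-\ell}\ge u$ except with probability $O(\sqrt u)$. Outside that event, $\tilde w_t$ lies between two chains run for $\ell$ steps, one from $u$ with parameter $\sigma e^{-\eta'}$ and one from $1$ with parameter $\sigma e^{\eta'}$.

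These chains have positive transition densities, so they converge to their stationary laws. Let $t\to\infty$, then $\ell\to\infty$, and then $u,\eta'\to0$. Dominated convergence gives $\tilde d_t\to\int S(\sigma,y)\phi(y)\,dy$ along the subsequence. This limit is negative by Lemma 3.1(c), which is a contradiction.

Thus $\inf_t\tilde\tau_t=0$. Take for $s_0$ a sufficiently late time at which $\tilde\tau$ reaches a record low, and put $\tau_*=\tilde\tau_{s_0}$. Since $\tilde d_t\to0$, the required inequalities hold strictly for $\tilde\tau$.

It remains to show that, for each fixed $t$ and $\eta'>0$, w.o.p. $|\log(\tau_s/\tilde\tau_s)|\le\eta'$ for $s\le t$. Suppose that this holds for $t$ and every $\eta'$. Then $w_{i,t}$ lies between the chains $w_i^\pm$ driven by $e^{\pm\eta'}\tilde\tau_s$. Hence $d_t$ lies between the averages of the two i.i.d. sequences

$$D(w_i^+,Y_i)\pm(1+Y_i^2)(w_i^+-w_i^-).\tag{12}$$

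These averages concentrate w.o.p., by truncation at $Y_i^2\le(\log m)^3$ and Bernstein's inequality. The signals contribute $O(p\psi^2)\to0$ to their means. Their null means tend to $\tilde d_t$ as $\eta'\to0$, by continuity of $F$. Equation (10) and Lemma 3.4 now give the claim for $t+1$. □

For an index $n$, write $\alpha=\alpha_n$, $\sigma=\sigma_n$ and $\zeta=\zeta(\sigma)$. We use a short and a long time window, with corresponding tolerances:

$$\ell_1=\lceil\zeta^{-2}/\sigma\rceil,\quad\eta_1=\zeta^{-5/2},\qquad\ell_2=\lceil\zeta^{1/2}/\sigma\rceil,\quad\eta_2=\zeta^{-1/3}.$$

By (11), $\alpha\ell_j=o(\eta_j)$. In particular, $\ell_2=o(n)$.

**Lemma 3.6.** *For every $\varepsilon>0$ there is $n_1$ such that, w.o.p., for all $n_1\le n\le t\le m^k$, the bound*

$$|d_t-q+2\alpha\tau_t/\sigma|\le\varepsilon\alpha\tag{13}$$

*holds whenever (A) or (B) is satisfied.*

*(A) $p\psi^2\le\alpha^2$, and $\tau_s\le\sigma^{3/2}$ for $t-\ell_2\le s\le t$.*

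*(B) All of the following hold:*

- *(i) $\tau_t\le2\sigma$;*
- *(ii) $|\log(\tau_s/\tau_t)|\le\eta_j$ for $t-\ell_j\le s\le t$ and $j=1,2$;*
- *(iii) $\tau_s\ge\sigma^8\tau_t$ for all $s\le t$;*
- *(iv) $\tau_t\ge\sigma/2$ or $p\psi^2\le\alpha^2$.*

*Proof.* Limits are taken as $\min(n,m)\to\infty$, and $r=r_\sigma(y)$. Since $p\lesssim\alpha$, we have $\zeta\lesssim\psi$ and $p\psi^2\lesssim\alpha\zeta^2$.

If (B) holds with $\tau_t<\sigma^2$, then (A) holds. We first treat (B) with $\tau_t\ge\sigma^2$.

*Step 1: independent comparison chains.* Take a geometric grid in $[\sigma^2,2\sigma]$ with ratio $e^{1/m}$, and fix a grid point $\sigma'$. By (iv), we may assume that $\sigma'\ge\sigma/3$ or $p\psi^2\le\alpha^2$.

Put $y_0=\zeta-\zeta^{-3/4}$. For coordinate $i$, use $j=1$ if $|Y_i|\le y_0$ and $j=2$ otherwise. The upper chain starts from $1$ at time $t-\ell_j$ and has parameter $\sigma'e^{2\eta_j}$. The lower chain starts from $w_0$ at time zero. It has parameter $\sigma^{10}$ until time $t-\ell_j$, and parameter $\sigma'e^{-2\eta_j}$ afterwards.

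Let $w_i^\pm$ be their values at time $t$. The triples $(Y_i,w_i^-,w_i^+)$ are i.i.d. If (B) holds and $\sigma'$ is the grid point nearest to $\tau_t$, then $w_i^-\le w_{i,t}\le w_i^+$. So $d_t$ again lies between the averages of (12).

We show that both means in (12) equal $E\,S(\sigma',Y)+o(\alpha)$. There are two errors, one from incomplete relaxation and one from the gap between the parameters.

*Step 2: relaxation.* By (8), the lower chain is at least $\sigma^{28}$ at time $t-\ell_j$, except with probability $2\sigma^4$. Apply Lemma 3.3 with $f(w)=w$ and $f(w)=w^2$. Replacing the laws of $w^\pm$ by their stationary laws costs at most a constant times

$$E\big[(1+Y^2)(2^{-\ell_j/N}+\sigma^4)\big],\qquad N\lesssim\zeta^4+r/\sigma.\tag{14}$$

For the null component, we distinguish three ranges.

- If $|y|\le y_0$, then $r\lesssim e^{-\zeta^{1/4}}$, so $2^{-\ell_1/N}\le\sigma^4$.
- If $|y|>y_0$ and $r\le\zeta^{1/8}$, then $\ell_2/N\gtrsim\zeta^{3/8}$. The integral of $(1+y^2)\phi$ over this range is $\lesssim\alpha e^{\zeta^{1/4}}$.
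- The integral of $(1+y^2)\phi$ over $\{r>\zeta^{1/8}\}$ is $\lesssim\alpha\zeta^{-1/8}$.

Each range contributes $o(\alpha)$. The signal component has total weight $p(2+\psi^2)$, which is negligible if $p\psi^2\le\alpha^2$. Otherwise $\sigma'\ge\sigma/3$ and $N\lesssim1/\sigma$, so this component contributes $O(\alpha\zeta^2e^{-c\sqrt\zeta})$. Thus (14) is $o(\alpha)$.

*Step 3: the parameter gap.* The stationary laws are stochastically ordered. It therefore suffices to bound

$$E\big[(1+Y^2)\{W(\sigma'e^{2\eta_j},Y)-W(\sigma'e^{-2\eta_j},Y)\}\big].$$

By Lemma 3.1, the null component is

$$\lesssim\int\eta_j(1+y^2)\phi(y)\min(r,1)\,dy\lesssim\eta_1\sigma\zeta+\eta_2(\sigma\zeta^{-3/4}+\alpha)=o(\alpha).$$

For the signals we may again assume $\sigma'\ge\sigma/3$. Their density, multiplied by $p$, is $\lesssim p/\psi\lesssim\alpha/\zeta$. Also $\int(1+y^2)\min(r,1/r)\,dy\lesssim\zeta$. By Lemma 3.1(b), they contribute $O(\eta_2\alpha+\sigma^2p\psi^4)=o(\alpha)$.

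*Step 4: the mean score.* By Lemma 3.1(c), the null component of $E\,S(\sigma',Y)$ is $-2\alpha\sigma'/\sigma+o(\alpha)$. Indeed, $\zeta(\sigma')\sim\zeta$ when $\sigma'\ge\sigma/\zeta$, and for smaller $\sigma'$ both expressions are $o(\alpha)$.

If $p\psi^2\le\alpha^2$, the signal component and $q$ are both $o(\alpha)$. Otherwise, Lemma 3.1(a) shows that the signal component is $2p\{1-\Phi(\zeta/\psi)\}+o(p)$. This equals $q+o(\alpha)$, because $\zeta/\psi\to\sqrt C$ whenever $\alpha/p$ stays bounded.

*Step 5: concentration.* The variables in (12) are bounded by $2(1+Y_i^2)$, and their absolute means are $\lesssim\alpha\zeta^2$. Truncate at $Y_i^2\le(\log m)^3$. This changes the means negligibly and, w.o.p., changes none of the variables. Bernstein's inequality bounds the probability of a deviation $\varepsilon\alpha/2$ by $2\exp\{-c\,m\alpha/(\log m)^4\}$. Since $m\alpha\ge m^{1-\beta+o(1)}$, a union bound over $n$, $t$ and $\sigma'$ proves (13).

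In case (A), use only the upper chain, with parameter $\sigma^{3/2}$, together with $|D|\le(1+y^2)w$. Step 2 and Lemma 3.1(a) give

$$E(1+Y^2)w^+\lesssim\sigma^{3/2}\zeta+o(\alpha)=o(\alpha).$$

Both $q$ and $\alpha\tau_t/\sigma$ are also $o(\alpha)$, and Step 5 applies as before. □

*Proof. (Theorem 3.1)* Fix $\varepsilon<1/100$, and take $n_1$ as in Lemma 3.6, enlarged if necessary. Apply Lemma 3.5 with $n=2n_1$ and $\eta=(4n_1)^{-2}$. We work on the events of Lemmas 3.4–3.6, with $m$ large. Put $t=s_0+n$ and $x_n=\log(\tau_t/\sigma_n)$.

If (13) holds and $x_n\le\log2$, then $|d_t|\le5\alpha_n$. In that case (10) and (11) give

$$x_{n+1}-x_n=\alpha_n(1-e^{x_n}+\epsilon_n)+\xi_t,\qquad|\epsilon_n|\le\varepsilon.\tag{15}$$

Condition (A) holds for $n_1\le n\le2n_1$, so (15) holds in that range. Also $\log(\tau_*/2)\le x_{n_1}\le0$. Choose a constant $n_2>2n_1$ such that

$$\varepsilon\sum_{n_1\le j<n_2}1/j>1+\log(2/\tau_*).$$

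Let $n>2n_1$, and suppose that (13) and (15) hold at all indices from $n_1$ to $n-1$. The drift in (15) is at most $-\varepsilon\alpha_j$ when $x_j\ge2\varepsilon$, and at least $\varepsilon\alpha_j$ when $x_j\le-3\varepsilon$. A single step has size at most $\varepsilon/2$. Since $\alpha_j\ge q/2$, Lemma 3.4 shows that the noise along an excursion from $[-3\varepsilon,2\varepsilon]$ exceeds the restoring drift by at most $m^{-\delta}$. With the choice of $n_2$, this gives

$$x_j\le4\varepsilon\quad(n_1\le j\le n),\qquad x_j\ge-4\varepsilon\quad(n_2\le j\le n).\tag{16}$$

We check (B) at index $n$. Condition (i) follows from (16). So does (iv) when $n\ge n_2$, while for $n<n_2$ we have $p\psi^2\le\alpha_n^2$.

Over the preceding $\ell_2\le n/2$ steps, $|d_s|\le10\alpha_n$. Thus $\log\tau_s$ varies by $O(\alpha_n\ell_j+m^{-\delta})=o(\eta_j)$ over the preceding $\ell_j$ steps. This is (ii).

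For (iii), $\log\tau$ increases by at most $3/j$ at index $j\in[n_1,n_2)$. After index $n_2$, (16) shows that $\tau$ cannot increase by a factor greater than four. With $n'=\min(n,n_2)$, Lemma 3.5 then gives

$$\tau_t\le16(n')^3\min_{s\le t}\tau_s.$$

Since $\sigma_n\le(n')^{-1/2}$, condition (iii) follows.

Lemma 3.6 now gives (13) and (15) at index $n$. By induction, (16) holds up to time $m^k$. Finally, $\sigma_{t-s_0}/\sigma_t\to1$ as $t\to\infty$, uniformly in large $m$, and $\varepsilon$ was arbitrary. □

### 3.4 Type I error

For $0<z<\infty$, put $G_z(s)=(1-e^{-zs})/(1-e^{-z})$. Its limiting forms are $G_0(s)=s$ and $G_\infty(s)=1$. Define

$$H_z(r)=\frac1{1-b}\int_b^1\frac{r}{r+G_z(s)}\,ds.$$

This function increases strictly from $0$ to $1$. Let $c(b,z)$ be the solution of $H_z(1/c)=1/2$, and put $c_b=c(b,0)$. Then $c(b,\infty)=1$, and $c_b$ is the positive root of

$$\log\frac{1+c}{1+bc}=\frac{(1-b)c}{2}.\tag{17}$$

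**Theorem 3.2.** *Suppose that Assumption 3.1 holds, $T\to\infty$, $T\le m^k$ and $qT/2\to z\in[0,\infty]$. The type I error probability of the rule (3) satisfies*

$$t_1\sim c(b,z)\,\frac{\alpha_T}{\log(1/\alpha_T)}.$$

**Corollary 3.1.** *Under the same conditions, $t_1\sim c_b/(T\log T)$ if $Tp\to0$, and $t_1\sim q/\{2\log(1/p)\}$ if $Tp\to\infty$.*

*Proof. (Theorem 3.2)* Write $\sigma=\sigma_T$, $\zeta=\zeta(\sigma)$ and $r=r_\sigma(y)$. Let $\mathcal G$ be the event of Theorem 3.1, intersected with the event that $\tau_t\ge c$ for $t\le n_\varepsilon$. By Lemma 3.5, $c>0$ can be chosen so that $\mathcal G$ holds w.o.p. Its complement is negligible even conditionally on $H_{01}$ or on its alternative.

*Step 1: the time average.* On $\mathcal G$, the chain $w_{1,t}$ lies between two chains $w_t^\pm$ with parameters $(1\pm\varepsilon)\sigma_t$ after time $n_\varepsilon$. The upper chain starts from $1$ at that time, and the lower chain uses parameter $c$ until then. Both depend only on $Y_1$ and the $U_{1,t}$. Condition on $Y_1=y$.

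Let $\ell=\lceil\zeta^{1/2}/\sigma\rceil$, so that $\ell=o(T)$. For $\varepsilon T\le t\le T$ we have $\sigma_t\asymp\sigma$, and $\sigma_s/\sigma_t\to1$ uniformly for $t-\ell\le s\le t$. By (8), $w_{t-\ell}^\pm\ge\sigma^{10}$ except with probability $O(\sigma^4)$.

Outside that event, Lemmas 3.1(b), 3.2 and 3.3 show that the conditional mean of $w_t^\pm$, given the chain up to time $t-\ell$, is within $6\varepsilon+o(1)$ of

$$W(\sigma_t,y)=\frac{r}{r+G_z(t/T)}+o(1).$$

The differences between $w_t^\pm$ and these conditional means are bounded, and are uncorrelated at lags of at least $\ell$. Their average has variance $O(\ell/T)\to0$. The times $t<\varepsilon T$ contribute $O(\varepsilon)$ to the average.

Consequently, for each $\varepsilon'>0$ we can choose $\varepsilon$ so that

$$\sup_y\Pr\big(|\bar w_1-H_z(r)|>\varepsilon',\ \mathcal G\mid Y_1=y\big)\to0.\tag{18}$$

*Step 2: observations below the threshold.* Most of the null mass lies where $r$ is small, and there we need more than (18). Divide the retained sweeps into ten blocks of nearly equal length. If $\bar w_1>1/2$, at least two of the last nine blocks have average above $1/10$.

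On $\mathcal G$, we have $\tau_t\le A\sigma$ in these blocks, for a constant $A$. Dominate each block by a chain with parameter $A\sigma$, restarted from $1$. These nine chains are independent given $y$. By Lemmas 3.1 and 3.3, each has expected average

$$\lesssim r+(\zeta^4+r/\sigma)/T+\sigma^4\lesssim r+\sigma\zeta^4.$$

Markov's inequality gives

$$\Pr(\bar w_1>1/2,\ \mathcal G\mid Y_1=y)\lesssim r^2+\sigma^2\zeta^8.\tag{19}$$

*Step 3: integration.* Write $|y|=\zeta+u/\zeta$ and fix $L>0$. By (19), the range $u<-L$ contributes at most $\{O(e^{-L})+o(1)\}\phi(\zeta)/\zeta$ to $t_1$. The null probability of $u>L$ satisfies the same bound.

For $|u|\le L$, we have $r\to e^u$ and $\phi(y)/\phi(\zeta)\to e^{-u}$. By (18), rejection occurs in the limit when $e^{-u}<c(b,z)$, and acceptance occurs when $e^{-u}>c(b,z)$. Letting $L\to\infty$, we obtain

$$t_1\sim\frac{2\phi(\zeta)}{\zeta}\int_{-\log c(b,z)}^\infty e^{-u}\,du=2c(b,z)\frac{\phi(\zeta)}{\zeta}.$$

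Now use (11) and $\zeta^2\sim2\log(1/\alpha_T)$. □

### 3.5 Type II error

**Theorem 3.3.** *Suppose that Assumption 3.1 holds, $T\to\infty$ and $T\le m^k$. The type II error probability of the rule (3) is*

$$t_2=2\Phi\left(\sqrt{C\min\Big\{1,\frac{\log T}{\log(1/p)}\Big\}}\right)-1+o(1).$$

*Proof.* Passing to a subsequence, we may assume that $qT/2\to z\in[0,\infty]$. Let $\zeta=\zeta(\sigma_T)$. Then $H_z(r)\to0$ uniformly for $|y|\le\zeta-1$, and $H_z(r)\to1$ uniformly for $|y|\ge\zeta+1$. The intermediate range has probability $O(1/\psi)$ under the alternative.

The bound (18) holds under either hypothesis, since the comparison chains depend only on $Y_1$ and the uniform variables. Hence $t_2=2\Phi(\zeta/\psi)-1+o(1)$. Finally, $\zeta^2\sim2\log\min(T,1/p)$. □

### 3.6 Optimality of the computed rule

**Theorem 3.4.** *Suppose that Assumption 3.1 holds, $T\to\infty$ and $T\le m^k$. For the horseshoe sampler of Section 2 or its blocked version, with any fixed starting values, the Bayes risk of the rule (3) satisfies*

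$$R_T\sim R_{opt}+c_b\,\frac{m}{T\log T},$$

*where $c_b$ is given by (17). In particular, the rule is ABOS if and only if*

$$Tp\log(1/p)\to\infty.$$

*Proof.* By passing to subsequences, it suffices to consider three cases.

If $Tp$ is bounded away from zero, then $t_1$ and $1/(T\log T)$ are both $o(p)$. Theorem 3.3 and (5) give $mpt_2\sim R_{opt}$.

If $Tp\to0$ and $\log T\sim\log(1/p)$, then $t_1\sim c_b/(T\log T)$, and again $mpt_2\sim R_{opt}$.

If $\log T/\log(1/p)$ tends to a limit below one, the same formula holds for $t_1$. Both $mpt_2$ and $R_{opt}$ are then negligible in comparison with $mt_1$.

This proves the expansion. The rule is therefore ABOS exactly when $pT\log T\to\infty$, which is equivalent to the stated condition. □

If $Tp\log(1/p)\to0$, then $R_T/(mp)\to\infty$. The computed rule is then much worse than accepting every null hypothesis.

## 4 Comparison with Other Samplers

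One might try to shorten the run by tuning $\tau$, by estimating it, or by drawing it from its exact marginal posterior. For the unblocked sampler, the next result shows that these changes can gain at most logarithmic factors. The bound is nonasymptotic.

**Theorem 4.1.** *Let the prior belong to $\mathcal P_a$, and let Steps 1 and 3 draw from its full conditionals. In Step 2, let $\tau_{t+1}$ be any positive, possibly randomized, function of the data and all earlier draws. Suppose that every initial weight is at least $w_*>0$. There is $c=c(a,w_*)>0$ such that, for all $m$, $p$, $\psi$, $b$ and $T\ge2$, the rule (3) satisfies*

$$t_1\ge\frac{c}{T(\log T)^{2a+1}}.$$

*Hence, under Assumption 3.1, the rule can be ABOS only if $Tp\{\log(1/p)\}^{2a+1}\to\infty$.*

*Proof.* Given $\theta$ and $\tau$, the density of $v$ is $v^{-a-3/2}e^{-\theta^2/(2v)}$ times a nondecreasing function of $v$. Whatever the value of $\tau$, the new $v$ therefore dominates $\theta^2/(2\Gamma)$, where $\Gamma\sim\text{Gamma}(a+1/2,1)$.

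As in Lemma 3.2, the sampler dominates the chain that starts at $w_*$ and uses this limiting update. The limiting chain is monotone, and it is reversible with respect to the infinite measure

$$\Lambda(dw)=w^{-a-1}(1-w)^{a-1/2}e^{wy^2/2}\,dw.$$

Let $y$ be large and put $I=[1-2y^{-2},\,1-y^{-2}]$. Then

$$\Lambda(I)\asymp y^{-2a-1}e^{y^2/2},\qquad\Lambda([y^{-2},3/4])\lesssim y^{2a}e^{3y^2/8}.$$

From $w<y^{-2}$, the probability of crossing the level $y^{-2}$ in one step is at most

$$\Pr(2\Gamma\le\theta^2y^2)\lesssim E|\theta y|^{2a+1}\lesssim(wy^2)^{a+1/2}.$$

Integration against $\Lambda$ shows that the upward flow across this level is $\lesssim y^{2a}$. By reversibility, so is the downward flow.

With probability bounded below, the first step from $w_*$ gives $v\ge y^2$. From then on, the chain dominates one started from $\Lambda$ conditioned on $I$. The law of the latter is always at most $\Lambda/\Lambda(I)$. For this chain and each $t\le T$, it follows that

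$$\Pr(w_t<3/4)\lesssim y^{4a+1}\big(Te^{-y^2/2}+e^{-y^2/8}\big).$$

For a sufficiently large constant $L$, this probability is at most $1/8$ whenever

$$y^2\ge2\log T+(4a+1)\log\log(eT)+L.\tag{20}$$

By Markov's inequality, with probability at least $1/2$, three quarters or more of the retained weights are then at least $3/4$. Their average exceeds $1/2$. Thus the rejection probability is bounded below on (20). The null probability of (20) is $\gtrsim1/\{T(\log T)^{2a+1}\}$. □

Starting near zero can exchange false discoveries for missed signals. Consider the unblocked horseshoe sampler with $\tau\asymp p$ held fixed and $\lambda_0=1$. It is dominated by the chain started from (4) restricted to $[\tau^2,2\tau^2]$, a set of unnormalized mass $\gtrsim1/\tau$. For $|y|\ge2$, the flow across $y^{-2}$ is at most the downward flow of the limiting chain, which is $O(|y|)$. The rejection probability is therefore $O(T\tau(2+|y|))$ for all $y$. It follows that $t_2\to1$ if $Tp\sqrt{\log(1/p)}\to0$.

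The two-groups sampler behaves differently.

**Theorem 4.2.** *Suppose that Assumption 3.1 holds, $T/(\log m)^{3/2}\to\infty$ and $T\le m^k$. Then the rule of Section 2.2 is ABOS.*

*Proof.* Integrating $\iota_\omega$ against $(1-\omega)\phi+\omega\gamma$ gives $\omega$. Hence

$$\int\iota_\omega\phi=\omega\Big(1-\frac{\int\iota_\omega\gamma-\omega}{1-\omega}\Big).$$

The Cauchy–Schwarz inequality gives $\int\iota_\omega\gamma>\omega$. Also $\iota_\omega(y)\ge1/2$ once $|y|$ exceeds a constant multiple of $\sqrt{\log(e/\omega)}$. Therefore $\int\iota_\omega\gamma\gtrsim1/\sqrt{\log(e/\omega)}$.

Let $\Psi(\omega)=E\,\iota_\omega(Y)$ under (1). By the preceding facts, continuity, and $\psi^2\asymp\log m$,

$$cp\le\Psi(\omega)\le\big(1-c/\sqrt{\log m}\big)\omega+p,\qquad1/m\le\omega\le\omega_0.$$

Apply Bernstein's inequality on a grid of odds $\omega/(1-\omega)$ with ratio $e^{1/m}$. W.o.p., the average of $\iota_\omega(Y_i)$ is $\Psi(\omega)\{1+O(m^{-\delta})\}$ throughout this range. The Bernoulli sum and the beta draw also have relative errors $O(m^{-\delta})$ w.o.p., since $m\Psi(\omega)\gtrsim mp$.

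By induction, w.o.p., for all $t<T$,

$$cp\le\omega_{t+1}\le\big(1-c/\sqrt{\log m}\big)\omega_t+2p\le\omega_0.$$

After $O((\log m)^{3/2})$ sweeps, $\omega_t$ thus stays in an interval $[cp,\omega^+]$ with $\omega^+\asymp p\sqrt{\log m}$. This covers at least three quarters of the retained sweeps.

Rejection now implies $\iota_{\omega^+}(Y_i)\ge1/4$, and hence $(1+Y_i^2)\phi(Y_i)\lesssim\omega^+$. This event has null probability $O(\omega^+/(\log m)^{3/2})=o(p)$.

Acceptance implies $\iota_{cp}(Y_i)\le2/3$, and hence $Y_i^2\le\{2+o(1)\}\log(1/p)$. So $t_2\le2\Phi(\sqrt C)-1+o(1)$. The result follows from (5) and the optimality of the oracle. □

## 5 Discussion

We have found the Bayes risk of the full Bayes horseshoe rule as a function of the computation spent on it. For long runs, Theorem 3.4 supports the numerical finding of Datta and Ghosh (2013): with known variance, a half-Cauchy prior on $\tau$ adapts to the sparsity, and the computed rule attains the oracle constant. For shorter runs the number of false discoveries is, to first order, independent of both the number and the strength of the signals. The change occurs at $T\asymp1/\{p\log(1/p)\}$. By Theorem 3.1, this is earlier by a logarithmic factor than the time $1/p$ at which $\tau_t$ settles.

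There are two separate obstacles. Theorem 3.4 for the blocked sampler shows that exact local updates leave the excess risk unchanged, including its constant. Theorem 4.1 shows that an ideal choice of $\tau$ also leaves most of it, because a moderately large null observation can remain unshrunk for a long time. Repairing either update alone is therefore not enough.

These conclusions concern the samplers described here and are not lower bounds for all algorithms. In the normal means model, the horseshoe posterior can also be evaluated by numerical integration. Our theorems do not cover schemes that rescale the $v_i$ between the draw of $\lambda$ and the next draw of $\theta$, such as the collapsed samplers of Johndrow et al. (2020) and Chin et al. (2026). We have also not treated an unknown noise variance. The expansions use $\sqrt{\log T}$ as a large parameter, so convergence may be slow, and we have not assessed their accuracy by simulation.
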